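\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}

\title{Horizon-free estimation of the expectile risk premium\\ in Markov cost processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much harder it is to estimate an expectile of a policy's cumulative cost than to estimate its mean. The difference between the two, the risk premium, typically grows like $\sqrt T$ with the horizon $T$. We show that it can nevertheless be estimated with an error that does not grow with $T$. For Markov cost processes with bounded costs, a fixed number $d\ge2$ of states and mixing time $\tau$, the minimax error for the premium from $m$ episodes is of order $\min\{T,\tau\log(1+\kappa/\sqrt m)\}$. Here $\kappa=|2\nu-1|/\sqrt{\nu(1-\nu)}$ and $\nu$ is the expectile level. The minimax error for the expectile itself is this quantity plus $\sqrt{\tau T/m}$. Thus the statistical costs of the horizon and of the risk level add. For the Monte Carlo estimator we prove that they multiply, up to a logarithmic factor, even with a single state. The minimax rates hold at every level, including levels so extreme that no observed episode is likely to reach the expectile. We also find the minimax rate for the premium with a single state, which is different. The main tool is a horizon-free stability inequality for the premium, which may be useful elsewhere.
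\end{abstract}

\section{Introduction}
Risk-sensitive reinforcement learning (RL) judges a policy by a risk measure of its cumulative cost $Z$. The expectile \cite{newey} is an attractive choice, as it is both elicitable and, for levels $\nu\ge1/2$, coherent \cite{bellini}. Patel et al.\ \cite{patel} recently studied policy evaluation and control with this objective.

For evaluation, they take the sample expectile of the total costs of $m$ episodes of length $T$. With $\beta=\max\{\nu,1-\nu\}/\min\{\nu,1-\nu\}$, they bound its error by $\beta\sqrt{\E(Z-\xi_\nu)^2/m}$. They also prove a lower bound of order $1/\sqrt{mT}$, using a process with one state. This settles the dependence on $m$ and, as they note, leaves the dependence on $T$ and $\nu$ open.

Their estimator and their hard instance suggest a further question. In the hard instance an episode consists of $T$ independent observations, while the estimator keeps only their discounted sum. For $\nu=1/2$ and no discounting, nothing is lost, since the estimator is then $T$ times the average of all observed costs. Any loss must therefore concern the \emph{risk premium} $\xi_\nu(Z)-\E Z$. \emph{How hard is the premium to estimate on its own, and does it get harder as the horizon grows?}

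Our contributions are as follows.

\textbf{Independent costs:} With one state, we determine the minimax error for the premium, up to universal constants, at every level. It is at most $\sqrt{\beta/m}$ for every $T$, so the expectile can be estimated with error $O(\sqrt{(T+\beta)/m})$. The Monte Carlo estimator has asymptotic error at least $\sqrt{T\beta/m}$ on fair coin tosses, up to a power of $\log\beta$.

\textbf{Policy evaluation:} For mixing chains with a fixed number of states, we give upper and lower bounds for both the premium and the expectile. They match jointly in the horizon, the level, the mixing time and the sample size, with no logarithmic gap.

\textbf{Stability:} We bound the difference between the premiums of two mixing processes by a Hellinger-type discrepancy accumulated along one episode. The constant depends on neither the horizon nor the number of states. We assume no density, no lower bound on the variance and no lower bound on visitation probabilities.

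\medskip
\textbf{Related work.}
Thoppe, Prashanth and Bhat \cite{thoppe} gave lower and upper bounds for risk estimation in a Markov cost process. As in \cite{patel}, their estimators are of Monte Carlo type, and optimality refers to the sample size. Bartl and Tangpi \cite{bartl} give non-asymptotic plug-in bounds when the random variable of interest is sampled directly. Model-based estimation of return distributions is analyzed in Wasserstein distance in \cite{rowland}. Such a guarantee passes to expectiles with Lipschitz constant $\beta$. Since the Wasserstein error dominates the error in the mean, this route again yields a product of horizon and risk level. Sample allocation for model-based CVaR evaluation is studied in \cite{bourigault}.

The closest results we know come from insurance. Following Kr\"atschmer and Z\"ahle \cite{kz}, Lauer and Z\"ahle \cite{lauer} estimate a risk measure of a sum of $T$ i.i.d.\ claims by convolving the empirical claim distribution. Our one-state estimate of the premium is derived from theirs. For a fixed claim distribution, a fixed risk measure and a number of claims proportional to $T$, they show that the error equals the error in the mean plus $o(\sqrt T)$. They allow unbounded claims. For bounded costs we replace $o(\sqrt T)$ by a bound free of $T$, make it uniform over distributions and levels, extend it to Markov chains, and prove it optimal. In risk-neutral RL, Cheikhi and Russo \cite{cheikhi} found an analogous asymptotic effect: pooling data across trajectories can remove the horizon from the error in a difference of two values.

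Our proofs use several classical ideas. Measuring a coupling by squared conditional probabilities of disagreement is due to Marton \cite{marton}. Measuring it by conditional means is the barycentric transport cost of \cite{gozlan}. We also use Strassen's theorem \cite{strassen}, the stopping argument of John and Nirenberg \cite{jn}, and Ibragimov's covariance inequality \cite{ibragimov}.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:eval} states the estimation bounds, and Section~\ref{sec:stab} states the stability inequality behind them. The appendices contain all proofs.

\section{Problem formulation}\label{sec:form}
A Markov cost process (MCP) has a finite state space $\cS$, an initial distribution, a transition matrix $P$, and a cost distribution $C(s)$ on $[0,1]$ for each state $s$. An episode is a sequence $(s_0,C_0,\dots,s_{T-1},C_{T-1},s_T)$. Given the states, the costs $C_t\sim C(s_t)$ are independent. For a known $\gamma\in(0,1]$, the cumulative cost is
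\[
Z=\sum_{t=0}^{T-1}\gamma^tC_t .
\]
For integers $d\ge1$ and $1\le\tau\le T$, let $\cH(d,\tau)$ be the class of MCPs on $\cS=\{0,\dots,d-1\}$ with
\[
\max_{s,s'}\TV\big(P^\tau(s,\cdot),P^\tau(s',\cdot)\big)\le\tfrac14 ,
\]
where $\TV$ is the total variation distance. Thus $\tau$ is an upper bound on the mixing time.

\begin{definition}
For $\nu\in(0,1)$, the expectile $\xi_\nu(X)$ of a bounded random variable $X$ is the unique solution $\xi$ of $\nu\,\E(X-\xi)_+=(1-\nu)\,\E(\xi-X)_+$. The risk premium is $\Delta_\nu(X)=\xi_\nu(X)-\E X$.
\end{definition}
We usually drop the subscript $\nu$. The level enters our bounds through
\[
\beta=\frac{\max\{\nu,1-\nu\}}{\min\{\nu,1-\nu\}},\qquad
\kappa=\frac{|2\nu-1|}{\sqrt{\nu(1-\nu)}}=\frac{\beta-1}{\sqrt\beta}.
\]

\textbf{Estimation objective.} An estimator observes $m$ independent episodes and knows $d$ and $\tau$. The minimax error for the premium is
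\[
R_\Delta(d,\tau)=\inf_{\hat\Delta}\sup_{\cH(d,\tau)}\E|\hat\Delta-\Delta(Z)| .
\]
We define $R_\xi$ and $R_{\rm mean}$ in the same way for the targets $\xi(Z)$ and $\E Z$. The average of the $m$ observed cumulative costs is $\bar Z$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

\begin{example}\label{ex:coin}
Take one state, $\gamma=1$ and $\Ber(1/2)$ costs. For $\nu\ge3/4$ we have $\sqrt T\lesssim\Delta(Z)\le\sqrt{(T\log\beta)/2}$; see Appendix~\ref{app:mc}. The premium is therefore unbounded in $T$, as is the error of $\bar Z$ for fixed $m$.
\end{example}

\section{Policy evaluation for the risk premium}\label{sec:eval}
\subsection{Estimation from i.i.d.\ stage costs}
Suppose $d=1$, and let $\hat F$ be the empirical distribution of all $mT$ observed costs. Let $\hat\Delta$ be the premium of the one-state MCP with cost distribution $\hat F$.

\begin{theorem}\label{thm:one}
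Let $m\ge4$, and define
\[
\varepsilon_m=
\begin{cases}
\kappa/\sqrt m, & \beta\le m,\\[2pt]
\min\Big\{T,\ \dfrac{5\log\beta}{\log(m\log\beta)}\Big\}, & \beta>m .
\end{cases}
\]
Every one-state MCP satisfies $\E|\hat\Delta-\Delta(Z)|\le\varepsilon_m$. In addition, if $\gamma^T\ge1/2$, then $R_\Delta(1,1)\gtrsim\varepsilon_m$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:one}. \end{proof}

The estimator of \cite{patel} is the expectile $\hat\xi^{\rm MC}$ of the empirical distribution of the $m$ cumulative costs. The next result shows that the product of horizon and risk level in its error cannot be removed by a sharper analysis.

\begin{theorem}\label{thm:mc}
In Example~\ref{ex:coin}, let $\nu\ge3/4$ and $T\ge600\log\beta$. Then
\[
\liminf_{m\to\infty}\sqrt m\;\E|\hat\xi^{\rm MC}-\xi(Z)|\gtrsim\frac{\sqrt{T\beta}}{(\log\beta)^{5/4}} .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:mc}. \end{proof}

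\begin{remark}
On the same instance, Theorem~\ref{thm:one} shows that $\bar Z+\hat\Delta$ has error at most $(\sqrt T/2+\sqrt\beta)/\sqrt m$ once $m\ge\max\{4,\beta\}$. At high accuracy, Monte Carlo therefore needs more episodes by a factor of at least $\min\{T,\beta\}$, up to a constant and a power of $\log\beta$. This is consistent with the optimality statement in \cite{patel}, which holds $T$ and $\nu$ fixed.
\end{remark}

\subsection{Policy evaluation for a mixing chain}
\paragraph{Lower bound.} With two states, a rare event can affect the costs for a geometrically distributed time. This changes the rate at extreme levels.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $m\ge4$, $1\le\tau\le T$ and $\gamma^T\ge1/2$. For every $\nu\in(0,1)$,
\begin{align*}
R_\Delta(d,\tau)&\gtrsim\min\Big\{T,\ \tau\log\Big(1+\frac{\kappa}{\sqrt m}\Big)\Big\},\\
R_\xi(d,\tau)&\gtrsim\sqrt{\frac{\tau T}{m}}+\min\Big\{T,\ \tau\log\Big(1+\frac{\kappa}{\sqrt m}\Big)\Big\}.
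\end{align*}
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\paragraph{Upper bound.} We cut each episode into blocks of length $\tau$, preceded by one shorter and possibly empty block. Put $J=\lfloor T/\tau\rfloor+1$, $t_0=0$, and $t_j=T-(J-j)\tau$ for $1\le j\le J$. Let $X_0=*$ be a dummy state, let $X_j=s_{t_j}$ for $j\ge1$, and define
\begin{equation}\label{eq:blocks}
U_j=\frac1\tau\sum_{t_j\le t<t_{j+1}}\gamma^{t-t_j}C_t\in[0,1],
\qquad\text{so that}\qquad Z=\tau\sum_{j=0}^{J-1}\gamma^{t_j}U_j .
\end{equation}
The chain $(X_j)$ has a kernel $Q$ from $\cS\cup\{*\}$ to $\cS$. The row $Q(*)$ is the law of $s_{t_1}$, and the other rows are those of $P^\tau$. Given this chain, the $U_j$ are independent. The law $F_{xy}$ of $U_j$ depends only on $(X_j,X_{j+1})=(x,y)$.

For probability vectors, write $H^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2\in[0,2]$. We pool the $mJ$ observed triples $(X_j,U_j,X_{j+1})$ and proceed as follows.
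\begin{enumerate}
\item Let $N_{xy}$ count the triples that go from $x$ to $y$, and let $N_x=\sum_yN_{xy}$. Let $\tilde Q(x,y)=N_{xy}/N_x$, and let $\hat F_{xy}$ be the empirical law of the costs in the triples from $x$ to $y$. When a count is zero, use any fixed distribution.
\item Let $\hat Q$ minimize $\sum_xN_xH^2(\tilde Q(x),Q'(x))$ over all kernels $Q'$ with $\TV(Q'(x),Q'(x'))\le1/4$ for $x,x'\in\cS$. This is a convex program.
\item Let $\hat\Delta$ be the premium of the sum in \eqref{eq:blocks} under the model $(\hat Q,\hat F)$, and put $\hat\xi=\bar Z+\hat\Delta$.
\end{enumerate}
Step 3 can be carried out to accuracy $\epsilon$ by rounding each term of the sum down to a multiple of $\epsilon/J$ and running a forward recursion.

\begin{theorem}\label{thm:upper}
Let $m\ge d^2$, $\gamma\in(0,1]$ and $\nu\in(0,1)$. Every MCP in $\cH(d,\tau)$ satisfies
\[
\E|\hat\Delta-\Delta(Z)|\lesssim\min\Big\{T,\ \tau\log\Big(1+\frac{d\kappa}{\sqrt m}\Big)\Big\}.
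\]
In addition, $\E|\hat\xi-\xi(Z)|\le\sqrt{\Var(Z)/m}+\E|\hat\Delta-\Delta(Z)|$, and $\Var(Z)\le18\tau T$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

\begin{remark}
For fixed $d\ge2$ and $\gamma^T\ge1/2$, Theorems~\ref{thm:lower} and~\ref{thm:upper} match up to constants, uniformly in $T,\nu,\tau$ and $m\ge d^2$. For an accuracy $\epsilon$ below a small multiple of $\tau$, the number of episodes needed to estimate the expectile is of order
\[
\frac{\tau T+\tau^2\kappa^2}{\epsilon^2}.
\]
Mixing is needed for this additive form. At $\tau=T$, the lower bound on $R_\xi$ is of order $T\min\{1,(1+\kappa)/\sqrt m\}$.
\end{remark}

\begin{remark}
When $\beta$ is much larger than $m$, the error in the premium grows only like $\tau\log(\beta/m)$ for fixed $d$. For instance, at $\nu=1-m^{-10}$ it is $O(\tau\log m)$ for every horizon. With one state it is $O(1)$ at the same level.
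\end{remark}

\begin{remark}
The fitted model does not depend on $\nu$, and one event controls the whole expectile curve. If $m\ge d^2/\delta$, then with probability at least $1-\delta$,
\[
|\hat\Delta_\nu-\Delta_\nu(Z)|\lesssim\tau\log\big(1+d\kappa/\sqrt{\delta m}\big)\quad\text{for all }\nu\in(0,1).
\]
This follows from Theorem~\ref{thm:stab} and Markov's inequality applied to \eqref{eq:EV} in Appendix~\ref{app:upper}.
\end{remark}

\section{Stability of the risk premium}\label{sec:stab}
Theorem~\ref{thm:upper} rests on a deterministic comparison of two models. We allow the models to depend on time, which absorbs the discounting.

\begin{definition}
A \emph{mixing cost chain} consists of a finite-state Markov chain $X_0,\dots,X_J$ and costs $Y_0,\dots,Y_{J-1}\in[0,1]$ with the following properties.
\begin{enumerate}
\item The only state at time $0$ is $*$.
\item Any two rows of the kernel $Q_j$ of step $j$ are within $1/4$ in total variation.
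\item Given the states, the costs are independent, and $Y_j$ has a law $F_{jxy}$ determined by $j$ and $(X_j,X_{j+1})=(x,y)$.
\end{enumerate}
\end{definition}

An empirical cost distribution need not be close to the true one in Hellinger distance. We therefore compare distribution functions on $[0,1]$ one threshold at a time:
\[
\rho^2(F,F')=\int_0^1H^2\big(\Ber(F(z)),\Ber(F'(z))\big)\,dz .
\]
For two mixing cost chains on the same state spaces, the second marked by primes, put
\begin{equation}\label{eq:V}
\begin{gathered}
h_j^2(x)=H^2\big(Q_j(x),Q_j'(x)\big)+\sum_y\min\{Q_j(x,y),Q_j'(x,y)\}\,\rho^2(F_{jxy},F'_{jxy}),\\
V=\sum_{j=0}^{J-1}\E\,h_j^2(X_j).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:stab}
Let $S=\sum_jY_j$ and $S'=\sum_jY_j'$ be the total costs of two mixing cost chains. For every $\nu\in(0,1)$,
\[
|\Delta(S)-\Delta(S')|\lesssim\Phi(V),\qquad\text{where }\ \Phi(V)=\log\big(1+\kappa\sqrt V\big)+\sqrt V\log(1+\kappa).
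\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:stab}. \end{proof}

The proof couples the two chains. Even when $V\le1$, they may separate about $\sqrt{JV}$ times, and their means may differ by that much. However, the difference of premiums is controlled by the \emph{fluctuation} of the conditional expectation of $S-S'$ given the first chain. After this conditioning, a possible separation contributes the square of its probability to the variance. These squares sum to $O(V)$.

\begin{remark}
The proof uses the expectile only through parts (b)--(d) of Lemma~\ref{lem:facts}. CVaR with tail probability $1/\beta$ satisfies (b), satisfies (c) with $\sqrt{\beta-1}$ in place of $\kappa/2$, and satisfies (d) with $\beta$ in place of $\beta-1$. Hence Theorems~\ref{thm:upper} and~\ref{thm:stab} also hold for CVaR, with $\kappa$ replaced by $\sqrt{\beta-1}$.
\end{remark}

\section{Conclusions}
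In a mixing MCP, the horizon affects the difficulty of expectile evaluation only through the mean. We found the minimax error for the remaining part, the risk premium, and showed that a model-based estimator attains the optimal rate for the expectile while Monte Carlo does not. Three limitations remain. We have not determined the optimal dependence on the number of states. The estimator needs an upper bound on the mixing time. The lower bounds assume $\gamma^T\ge1/2$, although the upper bounds hold for every discount factor.

\appendix
\section{Properties of the premium and auxiliary results}
Since $\Delta_{1-\nu}(a-X)=-\Delta_\nu(X)$, replacing every cost $c$ by $1-c$ exchanges the levels $\nu$ and $1-\nu$. This reflection preserves $\rho$, $V$ and the classes $\cH(d,\tau)$. We may therefore assume $\nu\ge1/2$ whenever we compare two models or prove a lower bound.

We use the elementary inequalities
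\begin{equation}\label{eq:hell}
\TV(p,p')\le H(p,p'),\qquad
\sum_y\frac{(p(y)-p'(y))_+^2}{p(y)}\le4H^2(p,p'),\qquad
H^2(p,p')\le\sum_y\frac{(p(y)-p'(y))^2}{p(y)},
\end{equation}
with $0/0=0$. We also use Le Cam's two-point bound: if two models give data distributions within $1/2$ in total variation, then every estimator has, under one of them, an expected error of at least a quarter of the gap between the two targets. By Pinsker's inequality, it suffices that the Kullback--Leibler (KL) divergence is at most $1/2$.

The first lemma collects simple facts. The representation in (a) is known \cite{bellini}.

\begin{lemma}\label{lem:facts}
Let $\nu\ge1/2$, and let $X$ and $X'$ be bounded.
\begin{enumerate}
\item[(a)] $\Delta(X)=(\beta-1)\,\E(X-\xi(X))_+$. Also $\xi(X)=\max\E[wX]/\E w$, where the maximum is over random variables $1\le w\le\beta$.
\item[(b)] If $X$ is $\cF$-measurable, then $\Delta(X)-\Delta(X')\le\Delta\big(\E[X-X'\mid\cF]\big)$.
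\item[(c)] $\Delta(X)\le\frac\kappa2\sqrt{\Var X}$.
\item[(d)] $\Delta(X)\le u+(\beta-1)\,\E(X-\E X-u)_+$ for $u\ge0$.
\item[(e)] $\Delta(X)\le\theta^{-1}\big(\log\beta+\log\E e^{\theta(X-\E X)}\big)$ for $\theta>0$.
\item[(f)] $\Delta(X)\ge\frac12\min\{1,(\beta-1)\P(X\ge z)\}\,(z-\E X)$ for $z\ge\E X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\xi=\xi(X)$ and $w^*=1+(\beta-1)\ind{X>\xi}$. The defining equation is $\beta\,\E(X-\xi)_+=\E(\xi-X)_+$, which gives the first identity in (a). It also gives $\E[w(X-\xi)]\le0$ for $1\le w\le\beta$, with equality at $w^*$. This proves (a).

For (b), put $\Gamma=\E[X-X'\mid\cF]$. As $w^*$ is $\cF$-measurable, (a) yields $\xi(X)-\xi(X')\le\E[w^*\Gamma]/\E w^*\le\xi(\Gamma)$. Now subtract the means.

For (c), put $p=\P(X>\xi)$. Then
\[
\Delta(X)=\frac{\Cov(w^*,X)}{\E w^*}\le\frac{(\beta-1)\sqrt{p(1-p)}}{1-p+\beta p}\sqrt{\Var X}\le\frac{\beta-1}{2\sqrt\beta}\sqrt{\Var X}.
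\]
Part (d) is trivial if $\Delta(X)\le u$, and follows from (a) otherwise. For (e), Jensen's inequality under the density $w^*/\E w^*\le\beta$ gives $e^{\theta\Delta(X)}\le\beta\,\E e^{\theta(X-\E X)}$. For (f), let $a\le1$ denote the minimum. Part (a) gives $\Delta(X)\ge a(z-\E X-\Delta(X))$, and we rearrange.
\end{proof}

\begin{lemma}\label{lem:cost}
Any two laws $F,F'$ on $[0,1]$ have a coupling $(Y,Y')$ such that $g(Y)=\E[Y'\mid Y]$ satisfies $\E(Y-g(Y))^2\le4\rho^2(F,F')$.
\end{lemma}
\begin{proof}
Let $Y\sim F$. For $z\in[0,1]$, write $p=1-F(z)$ and $p'=1-F'(z)$, and define
\[
g_z(Y)=\frac{p'}{p}\,\ind{Y>z}\quad\text{if }p'\le p,\qquad
g_z(Y)=1-\frac{1-p'}{1-p}\,\ind{Y\le z}\quad\text{if }p'>p .
\]
Then $g_z(Y)\in[0,1]$ and $\E g_z(Y)=p'$. The second moment of $\ind{Y>z}-g_z(Y)$ equals $(p-p')^2/p$ in the first case and $(p-p')^2/(1-p)$ in the second. By \eqref{eq:hell}, it is at most $4H^2(\Ber(p),\Ber(p'))$.

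Put $g(Y)=\int_0^1g_z(Y)\,dz$. Since $Y=\int_0^1\ind{Y>z}\,dz$, Jensen's inequality gives $\E(Y-g(Y))^2\le4\rho^2(F,F')$.

For $t\in[0,1]$ we have $(g(Y)-t)_+\le\int_t^1g_z(Y)\,dz$. Hence
\[
\E(g(Y)-t)_+\le\int_t^1(1-F'(z))\,dz=\int(y-t)_+\,dF'(y),
\]
with equality at $t=0$. So the law of $g(Y)$ is below $F'$ in the convex order. Strassen's theorem \cite{strassen} states that two laws in convex order are joined by a mean-preserving Markov kernel. Applying this kernel to $g(Y)$, with fresh randomness, gives $Y'\sim F'$ with $\E[Y'\mid Y]=g(Y)$.
\end{proof}

\begin{lemma}\label{lem:mix}
Consider a mixing cost chain, possibly started from a given state at a later time, and let $f_j$ be a bounded function of $(X_j,Y_j,X_{j+1})$.
\begin{enumerate}
\item[(a)] $\Var\big(\sum_jf_j\big)\le9\sum_j\E f_j^2$.
\item[(b)] If $0\le f_i\le a$ for all $i$, then $x\mapsto\E[\sum_{i\ge j}f_i\mid X_j=x]$ has oscillation (maximum minus minimum) at most $4a/3$.
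\end{enumerate}
\end{lemma}
\begin{proof}
For $i<j$, put $\varphi=\E[f_i\mid X_{i+1}=\cdot\,]$ and $\psi=\E[f_j\mid X_j=\cdot\,]$. Let $\pi$ and $\pi'$ be the laws of $X_{i+1}$ and $X_j$, and let $K$ be the kernel between these times. The Markov property gives
\[
\Cov(f_i,f_j)=\sum_{x,y}\pi(x)\big(K(x,y)-\pi'(y)\big)\varphi(x)\psi(y).
\]
Each step contracts total variation by a factor $1/4$, so $\sum_y|K(x,y)-\pi'(y)|\le2\cdot4^{-(j-i-1)}$. Also $\sum_x\pi(x)|K(x,y)-\pi'(y)|\le2\pi'(y)$. By Cauchy--Schwarz,
\[
|\Cov(f_i,f_j)|\le2\cdot2^{-(j-i-1)}\big(\E f_i^2\,\E f_j^2\big)^{1/2}.
\]
Summing over $i$ and $j$ proves (a). In (b), the oscillations $o_j$ satisfy $o_j\le a+o_{j+1}/4$ and $o_J=0$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $\nu\ge1/2$, and let $(M_j,\cF_j)_{j\le J}$ be a martingale with $M_0=0$. Suppose that $|M_{j+1}-M_j|\le b$ and $\E[(M_J-M_j)^2\mid\cF_j]\le b^2$ for all $j$, and that $\E M_J^2\le\sigma^2\le b^2$. Then $\Delta(M_J)\lesssim b\log(1+\kappa\sigma/b)$.
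\end{lemma}
\begin{proof}
By scaling, take $b=1$. If $\kappa\sigma\le1$, use Lemma~\ref{lem:facts}(c). Otherwise $\kappa>1$, and so $\beta-1=\kappa\sqrt\beta\le\kappa(\kappa+1)\le2\kappa^2$.

Let $\zeta_k$ be the first time at which $|M_j|\ge1+3k$. Kolmogorov's maximal inequality gives $\P(\zeta_0\le J)\le\sigma^2$. At time $\zeta_k$ we have $|M_{\zeta_k}|\le2+3k$, so reaching the next level requires a further displacement of at least $2$. By the conditional maximal inequality, this has probability at most $1/4$. Therefore
\[
\P(M_J\ge1+3k)\le\sigma^24^{-k},\qquad
\E(M_J-1-3k)_+\le\sum_{i\ge k}3\sigma^24^{-i}=4\sigma^24^{-k}.
\]
Apply Lemma~\ref{lem:facts}(d) with $u=1+3k$ and $k=\lceil\log_2(\kappa\sigma)\rceil$. It gives $\Delta(M_J)\le9+3k\lesssim\log(1+\kappa\sigma)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}
\textbf{Part I: Upper bound.}
Fix two cost laws $F,F'$, with cumulative costs $Z,Z'$. Couple the $T$ stages independently by Lemma~\ref{lem:cost}. Then
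\[
\Gamma=\E[Z-Z'\mid C_0,\dots,C_{T-1}]=\sum_t\gamma^t\big(C_t-g(C_t)\big)
\]
is a sum of independent variables in $[-1,1]$. Their second moments add up to at most $v=4T\rho^2(F,F')$. For $|x|\le1$ and $\theta>0$ we have $e^{\theta x}\le1+\theta x+x^2e^\theta$, so $\log\E e^{\theta(\Gamma-\E\Gamma)}\le ve^\theta$. Parts (b), (c) and (e) of Lemma~\ref{lem:facts}, with the symmetry of $\rho$, give
\begin{equation}\label{eq:iid}
|\Delta(Z)-\Delta(Z')|\le\min\Big\{\frac\kappa2\sqrt v,\ \frac{\log\beta+ve^\theta}{\theta}\Big\}.
\end{equation}
This inequality is deterministic, so we may take $F'=\hat F$. The last inequality in \eqref{eq:hell} gives $\E\rho^2(F,\hat F)\le1/(mT)$, and hence $\E v\le4/m$.

The first term in \eqref{eq:iid} thus has expectation at most $\kappa/\sqrt m$. If $\beta>m$, choose $e^\theta=m\log\beta$. The second term then has expectation at most $5\log\beta/\log(m\log\beta)$. Finally, both premiums lie in $[0,T]$.

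\medskip\noindent\textbf{Part II: Lower bound for $1<\beta\le m$.}
(There is nothing to prove at $\beta=1$.) Take $\Ber(\lambda/T)$ costs with $0<\lambda\le1/(8\beta)$. The mean $\E Z$ is proportional to $\lambda$ and lies in $[\lambda/2,\lambda]$. Also $Z\in\{0\}\cup[1/2,T]$, and $\xi(Z)\le\beta\,\E Z\le1/8$.

Let $\pi=\P(Z>0)=1-(1-\lambda/T)^T\le\lambda$. Lemma~\ref{lem:facts}(a) gives $\Delta=(\beta-1)(\E Z-\pi\xi)$, that is,
\[
\Delta=\frac{(\beta-1)(1-\pi)\,\E Z}{1+(\beta-1)\pi}\ge\frac7{18}(\beta-1)\lambda .
\]
Since $0\le d\pi/d\lambda\le1$ and $-\frac{d}{d\lambda}\log(1-\pi)\le2$, we have
\[
\frac{d}{d\lambda}\log\Delta\ge\frac1\lambda-2-(\beta-1)\ge\frac3{4\lambda}.
\]
Hence $d\Delta/d\lambda\ge(\beta-1)/4$. Now choose
\begin{equation}\label{eq:lambdas}
\lambda_1=\frac1{8\beta},\qquad\lambda_0=\lambda_1-\frac1{16\sqrt{\beta m}}\ \ge\frac{\lambda_1}2 .
\end{equation}
The two premiums differ by at least $\kappa/(64\sqrt m)$. The KL divergence between the data distributions is at most $m(\lambda_1-\lambda_0)^2/(\lambda_1(1-\lambda_1))\le1/28$. The two-point bound applies.

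\medskip\noindent\textbf{Part III: Lower bound for $\beta>m$.}
Compare zero costs, whose premium is $0$, with $\Ber(1/(2mT))$ costs. The data distributions are within $1/2$ in total variation. Put
\[
L=\frac{\log\beta}{\log(m\log\beta)}\le\log\beta,\qquad k=\min\big\{T,\max\{1,\lfloor L/2\rfloor\}\big\}.
\]
Then $(2mk)^k\le2\beta$. This is clear for $k=1$, and for $k\ge2$ we have $(2mk)^k\le(m\log\beta)^L=\beta$.

In the second model, $Z\ge k/2$ whenever exactly $k$ costs equal one. Using $\binom Tk\ge(T/k)^k$,
\[
\P(Z\ge k/2)\ge\tfrac78(2mk)^{-k}\ge\frac7{16\beta}.
\]
As $\beta>4$ and $\E Z\le1/8$, Lemma~\ref{lem:facts}(f) gives $\Delta(Z)\gtrsim k\ge\min\{T,L/4\}$. The two-point bound finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:mc}}\label{app:mc}
Write $\xi=\xi(Z)$, $\Delta=\Delta(Z)$, $w=1+(\beta-1)\ind{Z>\xi}$ and $\Lambda=\log\beta>1$. Lemma~\ref{lem:facts}(a), applied to the empirical distribution, gives
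\[
\hat\xi^{\rm MC}-\xi\ge\frac{\sum_{i=1}^mw_i(Z_i-\xi)}{\sum_{i=1}^mw_i}.
\]
After multiplication by $\sqrt m$, the right side converges in law to a centered normal variable with variance $s^2=\E[w^2(Z-\xi)^2]/(\E w)^2$. By Fatou's lemma, the limit inferior in the theorem is at least $s/\sqrt{2\pi}$. It remains to bound $s$ from below.

Lemma~\ref{lem:facts}(e) and Hoeffding's lemma give $\Delta\le\sqrt{T\Lambda/2}$. Since $\beta\ge3$, part (a) gives $\Delta\ge2\,\E(Z-T/2)_+-2\Delta$. Hence $\Delta\ge\frac13\E|Z-T/2|\gtrsim\sqrt T$.

Let $\ell=\lceil\sqrt{T/\Lambda}\,\rceil\le2\sqrt{T/\Lambda}$. Then $\Delta+2\ell+1\le6\sqrt{T\Lambda}\le T/4$. For integers $i\in[T/2,\xi+2\ell]$ it follows that
\[
\frac{\P(Z=i)}{\P(Z=i+1)}=\frac{i+1}{T-i}\le1+48\sqrt{\Lambda/T}.
\]
Multiplying $\ell$ such ratios shows that $\P(Z=i)\lesssim\P(Z=i+\ell)$ for $\xi<i\le\xi+\ell$. So $p=\P(Z>\xi)$ satisfies $p\lesssim\P(Z>\xi+\ell)$, and $G=\E(Z-\xi)_+$ satisfies $G\gtrsim\ell p$. Since $(\beta-1)G=\Delta$, we obtain
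\[
\E w=1+(\beta-1)p\lesssim1+\Delta/\ell\lesssim\Lambda,
\qquad
\E[w^2(Z-\xi)^2]\ge\frac{\beta^2G^2}{p}\gtrsim\beta\Delta\ell\gtrsim\frac{\beta T}{\sqrt\Lambda}.
\]
Thus $s^2\gtrsim\beta T/\Lambda^{5/2}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
It suffices to treat $d=2$. Further states can be left unvisited and given the same row of $P$ as state $0$. In every instance below, the cost equals the current state. Put $q=4^{-1/\tau}$, so that $3/(4\tau)\le1-q\le(\log4)/\tau$, and write
\[
\varepsilon^*=\min\{T,\ \tau\log(1+\kappa/\sqrt m)\}.
\]

\noindent\textbf{Step 1: A rare costly start.}
The chain starts in state $1$ with probability $\lambda$, and stays there with probability $q$ at each step. State $0$ is absorbing. Since $q^\tau=1/4$, this MCP lies in $\cH(2,\tau)$.

Let $Y$ be the cumulative cost when starting from state $1$, and let $\bar y=\E Y$. Because $\gamma^T\ge1/2$,
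\begin{equation}\label{eq:geo}
\P(Y\ge k/2)\ge4^{-k/\tau}\quad(k=1,\dots,T),\qquad\text{and}\qquad\tau/8\le\bar y\le4\tau/3 .
\end{equation}
The lower bound on $\bar y$ comes from $k=\tau$, and the upper bound from $\bar y\le1/(1-q)$. We compare two values $\lambda_0<\lambda_1$, with expectiles $\xi_0\le\xi_1$ and premiums $\Delta_0,\Delta_1$. Note that
\begin{equation}\label{eq:gap}
\xi_1-\xi_0=\Delta_1-\Delta_0+(\lambda_1-\lambda_0)\bar y .
\end{equation}

\noindent\textbf{Step 2: The case $\beta\le m$.}
Take $\lambda_0,\lambda_1$ from \eqref{eq:lambdas}. Only the initial distributions differ, so the KL divergence is again at most $1/28$.

The function $\psi(x)=\E(Y-x)_+$ is $1$-Lipschitz, and $\Delta_i=(\beta-1)\lambda_i\psi(\xi_i)$. Since $\xi_1\le\beta\lambda_1\bar y=\bar y/8$, we have $\psi(\xi_1)\ge7\bar y/8$. Therefore
\[
\Delta_1-\Delta_0\ge(\beta-1)\Big[\tfrac78(\lambda_1-\lambda_0)\bar y-\lambda_0(\xi_1-\xi_0)\Big].
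\]
Substitute \eqref{eq:gap}, and use $\lambda_0\le1/8$ and $(\beta-1)\lambda_0\le1/8$. This gives
\[
\Delta_1-\Delta_0\ge\tfrac23(\beta-1)(\lambda_1-\lambda_0)\bar y\ge\frac{\tau\kappa}{192\sqrt m}\gtrsim\varepsilon^* .
\]

\noindent\textbf{Step 3: The case $\beta>m$.}
Take $\lambda_0=0$ and $\lambda_1=1/(2m)$. The data distributions are within $1/2$ in total variation, and $\Delta_0=0$. Let $k=\min\{T,\tau\lceil\log_4(\beta/m)\rceil\}\ge\tau$. Under $\lambda_1$, \eqref{eq:geo} gives $\P(Z\ge k/2)\ge1/(8\beta)$ and $\E Z\le\tau/6\le k/6$. As $\beta>4$, Lemma~\ref{lem:facts}(f) gives $\Delta_1\ge k/64$. Since $\kappa\le\sqrt\beta$, we have $k\gtrsim\varepsilon^*$.

In both cases, \eqref{eq:gap} shows that the expectiles are at least as far apart as the premiums. The two-point bound gives $R_\Delta(2,\tau)\gtrsim\varepsilon^*$ and $R_\xi(2,\tau)\gtrsim\varepsilon^*$.

\medskip\noindent\textbf{Step 4: The horizon term.}
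Now draw the initial state from $\Ber(p)$. At each step, keep the state with probability $q$, and otherwise redraw it from $\Ber(p)$. This MCP lies in $\cH(2,\tau)$, and $\E Z=p\sum_{t<T}\gamma^t$. An episode contains on average $1+T(1-q)\le3T/\tau$ draws.

Compare $p=1/2$ with $p=1/2+\epsilon$, where $\epsilon=\frac15\sqrt{\tau/(mT)}$. Even if the redraw times are revealed, the KL divergence is at most $(3mT/\tau)\cdot4\epsilon^2\le1/2$. The means differ by at least $\epsilon T/2$, so $R_{\rm mean}(2,\tau)\gtrsim\sqrt{\tau T/m}$.

Since $\E Z=\xi(Z)-\Delta(Z)$, we have $R_{\rm mean}\le R_\xi+R_\Delta$. Theorem~\ref{thm:upper}, whose proof does not use the present theorem, gives $R_\Delta(2,\tau)\lesssim\varepsilon^*\lesssim R_\xi(2,\tau)$. Hence $R_\xi(2,\tau)\gtrsim\sqrt{\tau T/m}$ as well. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
With $Y_j=\gamma^{t_j}U_j$, both $(Q,F)$ and $(\hat Q,\hat F)$ define mixing cost chains, and $Z=\tau\sum_jY_j$. Lemma~\ref{lem:mix}(a) gives $\Var Z\le9\tau^2J\le18\tau T$. The bound for $\hat\xi$ then follows from the triangle inequality. It remains to bound the error of $\hat\Delta$.

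Fix the data, and apply Theorem~\ref{thm:stab} with the true model as the first chain. This gives $|\hat\Delta-\Delta(Z)|\lesssim\tau\Phi(V)$. Put $n_x=\E N_x$ and $n_{xy}=\E N_{xy}=n_xQ(x,y)$. Scaling two cost laws by $\gamma^{t_j}$ multiplies $\rho^2$ by $\gamma^{t_j}\le1$, so
\begin{equation}\label{eq:Vdata}
mV\le\sum_xn_xH^2\big(Q(x),\hat Q(x)\big)+\sum_{x,y}n_{xy}\,\rho^2(F_{xy},\hat F_{xy}).
\end{equation}
Terms whose expected count is zero can be ignored.

\medskip\noindent\textbf{Step 1: Random and expected counts.}
Let $N$ be any of the counts $N_x$ or $N_{xy}$, and let $n=\E N>0$. Lemma~\ref{lem:mix}(a) and the independence of episodes give $\Var N\le9n$. By Chebyshev's inequality, $n\,\P(N<n/2)\le36$. Splitting according to this event, we obtain for any random variable $W\in[0,2]$ that
\begin{equation}\label{eq:counts}
\E[NW]\le\frac2n\,\E[N^2W]+36,\qquad n\,\E W\le2\,\E[NW]+72 .
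\end{equation}

\noindent\textbf{Step 2: Transitions.}
List the triples in the order in which they are observed. Then $N_{xy}-N_xQ(x,y)$ is a sum of martingale differences, with second moment at most $n_xQ(x,y)$. By \eqref{eq:hell},
\[
\E\big[N_x^2H^2(Q(x),\tilde Q(x))\big]\le d\,n_x .
\]
The first inequality in \eqref{eq:counts} gives $\E[N_xH^2(Q(x),\tilde Q(x))]\le2d+36$. The true kernel is feasible in the definition of $\hat Q$, and $H$ is a metric, so
\[
\sum_xN_xH^2\big(Q(x),\hat Q(x)\big)\le4\sum_xN_xH^2\big(Q(x),\tilde Q(x)\big).
\]
By the second inequality in \eqref{eq:counts}, the first sum in \eqref{eq:Vdata} has expectation $O(d^2)$.

\medskip\noindent\textbf{Step 3: Costs.}
For each $z$, the variable $N_{xy}(\hat F_{xy}(z)-F_{xy}(z))$ is also a sum of martingale differences. Its second moment is $n_{xy}F_{xy}(z)(1-F_{xy}(z))$. Using \eqref{eq:hell} and integrating over $z$, we get $\E[N_{xy}^2\,\rho^2(F_{xy},\hat F_{xy})]\le n_{xy}$. By \eqref{eq:counts}, each of the $d(d+1)$ terms of the second sum in \eqref{eq:Vdata} has expectation $O(1)$.

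\medskip\noindent\textbf{Step 4: Conclusion.}
We have shown that
\begin{equation}\label{eq:EV}
\E V\lesssim d^2/m .
\end{equation}
The function $\Phi$ is increasing and concave, and $\Phi(aV)\le\sqrt a\,\Phi(V)$ for $a\ge1$. Hence $\E|\hat\Delta-\Delta(Z)|\lesssim\tau\Phi(d^2/m)$. For $V\le1$, concavity of the logarithm gives $\Phi(V)\le2\log(1+\kappa\sqrt V)$, and this applies because $m\ge d^2$. Finally, the two premiums have the same sign and are at most $T$ in absolute value. \qed

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
The functions $h_j^2$ in \eqref{eq:V} take values in $[0,4]$ and are symmetric in the two chains.

\medskip\noindent\textbf{Step 1: The coupling.}
Given the past and $(X_j,X_j')=(x,x')$, draw $(X_{j+1},X_{j+1}')$ from a maximal coupling of $Q_j(x)$ and $Q_j'(x')$. Let
\[
E_j=\{X_j=X_j',\ X_{j+1}=X_{j+1}'\}.
\]
On $E_j$, draw $(Y_j,Y_j')$ from the coupling of their two laws given by Lemma~\ref{lem:cost}. Otherwise, draw them independently from their laws.

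Let $\cF_j=\sigma(X_0,Y_0,\dots,Y_{j-1},X_j)$, and let $\cG_j$ be the corresponding history of both chains. Given $\cG_j$, the law of the future of either chain depends only on its own current state. In particular, $\cG_j$ and $\cF_J$ are conditionally independent given $\cF_j$. Thus
\begin{equation}\label{eq:causal}
\E[W\mid\cF_i]=\E[W\mid\cF_j]\qquad\text{for $i\ge j$ and bounded $\cG_j$-measurable $W$.}
\end{equation}

\noindent\textbf{Step 2: Conditional probabilities of disagreement.}
Let $e_j=\P(X_j\ne X_j'\mid\cF_j)$, so that $e_0=0$. We claim that
\begin{equation}\label{eq:rec}
\E[e_{j+1}^2\mid\cF_j]\le\tfrac78e_j^2+28\,\eta_j,
\qquad\text{where }\ \eta_j=(1-e_j)h_j^2(X_j)+\min_xh_j^2(x).
\end{equation}

Suppose first that $\TV(Q_j(x),Q_j'(x))>1/4$ for every $x$. Then $\min_xh_j^2(x)\ge1/16$ by \eqref{eq:hell}, and \eqref{eq:rec} holds because $e_{j+1}\le1$.

Otherwise, some state has its two rows within $1/4$. The mixing condition and the triangle inequality then give $\TV(Q_j(x),Q_j'(x'))\le3/4$ for all $x,x'$. Define
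\[
\delta_j(x')=\Big(1-\frac{Q_j'(x',X_{j+1})}{Q_j(X_j,X_{j+1})}\Big)_+ .
\]
Given $\cG_j$ and $X_{j+1}$, the law of $Y_j$ does not depend on $X_{j+1}'$. So $\delta_j(X_j')$ is the probability that $X_{j+1}'\ne X_{j+1}$, given $\cG_j$, $X_{j+1}$ and $Y_j$. By \eqref{eq:causal},
\[
e_{j+1}=(1-e_j)\,\delta_j(X_j)+\chi_j,\qquad
\chi_j=\sum_{x'\ne X_j}\P(X_j'=x'\mid\cF_j)\,\delta_j(x')\in[0,e_j].
\]
We have $\E[\delta_j(x')\mid\cF_j]=\TV(Q_j(X_j),Q_j'(x'))\le3/4$. Therefore $\E[\chi_j^2\mid\cF_j]\le e_j\,\E[\chi_j\mid\cF_j]\le\frac34e_j^2$. By \eqref{eq:hell}, $\E[\delta_j(X_j)^2\mid\cF_j]\le4h_j^2(X_j)$. Now \eqref{eq:rec} follows from $(a+b)^2\le7a^2+\frac76b^2$.

Iterating \eqref{eq:rec} gives
\begin{equation}\label{eq:esum}
\sum_{i=j}^{J}\E[e_i^2\mid\cF_j]\lesssim e_j^2+\sum_{i=j}^{J-1}\E[\eta_i\mid\cF_j].
\end{equation}

\noindent\textbf{Step 3: Either chain may be used in the definition of $V$.}
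Let $V'=\sum_j\E h_j^2(X_j')$. Observe that
\[
\E\big[(1-e_j)h_j^2(X_j)\big]=\E\big[\ind{X_j=X_j'}\,h_j^2(X_j)\big]\le\E h_j^2(X_j').
\]
Hence $\E\eta_j\le2\,\E h_j^2(X_j')$, and \eqref{eq:esum} at $j=0$ gives $\sum_j\E e_j^2\lesssim V'$. Since $1\le2(1-e_j)+e_j^2$,
\[
V\le2\sum_j\E\big[(1-e_j)h_j^2(X_j)\big]+4\sum_j\E e_j^2\lesssim V'.
\]
Exchanging the chains gives $V'\lesssim V$, and so $\Phi(V')\lesssim\Phi(V)$. It therefore suffices to prove the one-sided bound $\Delta(S)-\Delta(S')\lesssim\Phi(V)$.

\medskip\noindent\textbf{Step 4: A martingale.}
Let $v_j(x)$ be the expected value of $\sum_{i\ge j}Y_i$ when the first chain starts from $x$ at time $j$, and put
\[
A_j=Y_j+v_{j+1}(X_{j+1})-v_j(X_j).
\]
Define $v_j'$ and $A_j'$ in the same way for the second chain. By Lemma~\ref{lem:mix}(b), $v_j$ and $v_j'$ have oscillation at most $4/3$. So $A_j$ and $A_j'$ are martingale differences for $(\cG_j)$, bounded by $7/3$. Their sums are $S-\E S$ and $S'-\E S'$.

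Let $D_j=\E[A_j-A_j'\mid\cF_{j+1}]$ and $M_j=\sum_{i<j}D_i$. Then $(M_j,\cF_j)$ is a martingale with increments bounded by $14/3$. By \eqref{eq:causal}, $M_J=\E[S-S'\mid\cF_J]-\E[S-S']$. The premium is unchanged by adding a constant, so Lemma~\ref{lem:facts}(b) gives
\begin{equation}\label{eq:reduce}
\Delta(S)-\Delta(S')\le\Delta(M_J).
\end{equation}

\noindent\textbf{Step 5: Its conditional variance.}
Put $u_j=v_j-v_j'$ and
\[
B_j=(Y_j-Y_j')+\big(v_{j+1}'(X_{j+1})-v_{j+1}'(X_{j+1}')\big)-\big(v_j'(X_j)-v_j'(X_j')\big),
\qquad\bar B_j=\E[B_j\mid\cF_{j+1}].
\]
Then $D_j=\bar B_j+u_{j+1}(X_{j+1})-u_j(X_j)$. Since $\E[D_j\mid\cF_j]=0$, we have $\E[\bar B_j\mid\cF_j]=r_j(X_j)$, where $r_j=u_j-Q_ju_{j+1}$. As $u_J=0$, telescoping gives
\[
M_J-M_j=\sum_{i=j}^{J-1}\big(\bar B_i-r_i(X_i)\big)+\Big(\sum_{i=j}^{J-1}r_i(X_i)-u_j(X_j)\Big).
\]
The first sum consists of martingale differences. The second bracket is an additive functional of the first chain, centered given $\cF_j$, so Lemma~\ref{lem:mix}(a) applies to it. Also $r_i(X_i)^2\le\E[\bar B_i^2\mid\cF_i]$ by Jensen's inequality. Therefore
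\begin{equation}\label{eq:cv}
\E[(M_J-M_j)^2\mid\cF_j]\le20\sum_{i=j}^{J-1}\E[\bar B_i^2\mid\cF_j].
\end{equation}

We next bound $\bar B_i$. Always $|B_i|\le4$, and on $E_i$ we have $B_i=Y_i-Y_i'$. Let $g$ be the function from Lemma~\ref{lem:cost} for the two cost laws indexed by $(i,X_i,X_{i+1})$. By \eqref{eq:causal}, $\P(E_i^c\mid\cF_{i+1})\le e_i+e_{i+1}$, and so
\[
|\bar B_i|\le\P(E_i\mid\cF_{i+1})\,|Y_i-g(Y_i)|+4(e_i+e_{i+1}).
\]
As in Step 2, the maximal coupling gives
\[
\P(E_i\mid\cF_{i+1})=(1-e_i)\,\frac{\min\{Q_i(X_i,X_{i+1}),\,Q_i'(X_i,X_{i+1})\}}{Q_i(X_i,X_{i+1})}.
\]
Bounding the square of this probability by the probability itself and using Lemma~\ref{lem:cost}, we see that the first term in the bound on $|\bar B_i|$ has second moment at most $4h_i^2(X_i)$ given $\cF_i$. Together with \eqref{eq:rec} and $\eta_i\le2h_i^2(X_i)$, this yields
\[
\E[\bar B_i^2\mid\cF_i]\lesssim h_i^2(X_i)+e_i^2 .
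\]
Substituting into \eqref{eq:cv} and using \eqref{eq:esum},
\[
\E[(M_J-M_j)^2\mid\cF_j]\lesssim e_j^2+\E\Big[\sum_{i=j}^{J-1}h_i^2(X_i)\;\Big|\;X_j\Big].
\]
At $j=0$ the right side equals $V$. For any $j$, the last term has mean at most $V$. By Lemma~\ref{lem:mix}(b), its oscillation as a function of $X_j$ is at most $16/3$. We conclude that
\[
\E M_J^2\lesssim V,\qquad\E[(M_J-M_j)^2\mid\cF_j]\lesssim1+V\quad\text{for all }j .
\]

\noindent\textbf{Step 6: Conclusion.}
Apply Lemma~\ref{lem:mart} with $\sigma=K\sqrt V$ and $b=K\sqrt{1+V}$, where $K$ is a large universal constant. With \eqref{eq:reduce}, we obtain
\[
\Delta(S)-\Delta(S')\lesssim\sqrt{1+V}\,\log\Big(1+\kappa\sqrt{\frac V{1+V}}\Big)
\le\log\big(1+\kappa\sqrt V\big)+\sqrt V\log(1+\kappa).
\]
The last step uses $\sqrt{1+V}\le1+\sqrt V$. By Step 3, the theorem follows. \qed

\end{document}
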